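# How Many Random Spanning Trees Does It Take to Predict a Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online node prediction on a random spanning tree incurs a number of mistakes that exceeds the expected cutsize of the tree by a logarithmic factor. On many graphs, a learner that knows the whole graph can avoid this factor. We determine how many random spanning trees are needed to do the same. If $\sigma$ mistakes per unit of expected cutsize are achievable with the whole graph, then the critical number of trees is $\sigma\ln 2$ up to an additive constant, whatever the size of the graph. Below this number there are unweighted graphs on which every way of using the trees loses the full logarithmic factor, even when the nodes arrive in random order. Above it, a single (computationally inefficient) algorithm avoids the factor on all such weighted graphs. The worst-case price of replacing an $n$-node graph by $t$ random spanning trees, relative to its best linear mistake bound, is $\Theta(1+(\log n)/t)$. We also show that majority votes over runs of the Weighted Tree Algorithm lose the logarithmic factor for every committee size.

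## 1 Introduction

In online graph prediction, the nodes of a graph are presented one at a time, and the learner guesses the binary label of each before it is disclosed. Cesa-Bianchi, Gentile, Vitale and Zappella [4] measure the difficulty of a labeling $y$ by the expected number $\Psi(y)$ of edges it cuts in a random spanning tree. They prove that on every graph a budget $\Psi(y)\le K$ lets an adversary force $K/2$ mistakes. Their Weighted Tree Algorithm (WTA) draws one random spanning tree and discards the rest of the graph. Under mild assumptions on the weights, it makes $O(\Psi(y)\log n)$ expected mistakes.

They ask whether the logarithmic gap can be reduced, at least in some cases. Their experiments suggest a way, since committees of 7, 11 or 17 random spanning trees predict much better than a single tree.

On a line graph the logarithm is unavoidable. The question is therefore of interest on graphs that admit a bound $\sigma\Psi(y)+O(1)$ when the learner knows all the edges. We call such a $\sigma$ a *slope* of the graph. How much of this advantage survives in $t$ random spanning trees? We prove that the answer changes abruptly. For $\sigma\ge 6$:

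- If $t<(\sigma-1)\ln 2$, every learner that sees $t$ random spanning trees makes $\Omega(K\log(n/K))$ mistakes on some unweighted graph of slope $\sigma$ and some labeling with $\Psi(y)=K$ (Theorem 1). A single tree already achieves this order.
- If $t>\sigma\ln 2+1$, there is a learner that sees $t$ random spanning trees and makes $O(\Psi(y)+1)$ expected mistakes on every weighted graph of slope $\sigma$. The constant does not depend on $n$ (Theorem 9).

For each $\sigma$, at most two values of $t$ are left undecided. For instance, 17 trees remove the logarithm at slope 23 and cannot remove it at slope 26. Thus a bounded number of trees suffices on any class of graphs where the logarithm can be removed at all, but no fixed number suffices for all such classes. The way the trees are combined also matters: the majority vote used in [4] loses the logarithm at slope 6, however many trees take part (Theorem 11).

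After fixing notation, we discuss earlier work in Section 2. Section 3 proves the lower bound. Section 4 describes the algorithm, and Section 5 shows that it matches the lower bound. Section 6 treats majority votes, and Section 7 lists open questions. The proofs for Sections 4–6 are in Appendix A.

### 1.1 Preliminaries and Basic Notation

All graphs $G=(V,E,W)$ are connected and undirected, with positive edge weights. A labeling $y\in\{-1,+1\}^V$ *cuts* an edge if it gives different labels to its endpoints. For a multigraph $H$ on $V$, we write $\Phi_H(y)$ for the number of cut edges of $H$. A random spanning tree $T$ is drawn with probability proportional to the product of its edge weights. We set
$$p_e=\Pr(e\in T),\qquad \Psi(y)=\mathbb E\,\Phi_T(y)=\sum_{e\text{ cut by }y}p_e .$$
Every nonconstant labeling has $\Psi(y)\ge1$. We use three standard facts [19, Chapters 2 and 4].

**(F1)** The effective resistance $R_{u,v}$ is the least energy of a unit flow from $u$ to $v$. Merging nodes does not increase it.

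**(F2)** In an unweighted graph, $p_{(u,v)}=R_{u,v}$ for each edge $(u,v)$. Adding a new edge $(u,v)$ multiplies the number of spanning trees by $1+R_{u,v}$, where the resistance is measured before the addition.

**(F3)** For distinct edges $e,f$ we have $\Pr(e,f\in T)\le\Pr(e\in T)\Pr(f\in T)$. This remains true after conditioning on the presence or absence of other edges.

If both endpoints of an edge $e$ in a simple unweighted graph have degree at most $\Delta$, then merging all other nodes gives
$$p_e\ge \frac{2}{\Delta+1}.\tag{1}$$

Let $\mathcal C_K=\{y:\Psi(y)\le K\}$. Let $M_G(K)$ be the optimal worst-case number of mistakes on $\mathcal C_K$ of a deterministic learner that knows $G$ and $K$. This is the Littlestone dimension of $\mathcal C_K$ [17], and randomization improves on it by at most a factor of two [2]. Littlestone's Standard Optimal Algorithm gives the following.

**(F4)** Each partial labeling $P$ consistent with a member of $\mathcal C_K$ can be assigned a full labeling $\hat y_P$ extending $P$ so that the following holds. Along any chain $P_0\subseteq P_1\subseteq\cdots$ of such partial labelings, $P_{s+1}$ contradicts $\hat y_{P_s}$ for at most $M_G(K)$ indices $s$.

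For $\sigma,a\ge1$, the graphs of slope $\sigma$ with additive term $a$ form the class
$$\mathcal G(\sigma,a)=\{G:\ M_G(K)\le\sigma K+a\ \text{ for all }K\ge0\}.$$

A *$t$-tree learner* receives $V$ and $t\ge1$ independent random spanning trees of $G$, with their edge weights. It has no other access to $G$. It may be randomized, may use unlimited computation, and may be tailored to the class of graphs at hand. As in [4], the labeling is fixed before the trees are drawn. Our upper bounds allow the order of the nodes to depend on the trees, while our lower bounds use orders that do not.

## 2 Related Work

Random spanning trees were brought to node prediction by Cesa-Bianchi, Gentile and Vitale [3], who also characterized the optimal number of mistakes on trees. Herbster, Lever and Pontil [11] linearize a tree and apply a nearest neighbor rule; see also [6]. On one random spanning tree, their method makes $O(K\log(n/K)+K)$ expected mistakes when $\Psi(y)=K\ge1$. WTA [4] extends it to weighted trees. Later algorithms built on random spanning trees include [21, 14]. All of these, run on $t$ random spanning trees and aggregated in any way, are $t$-tree learners.

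Other methods keep the whole graph [13, 12]. On an unweighted graph of resistance diameter $D$, the graph Perceptron makes $O(1+D\,\Phi_G(y))$ mistakes [13]. By (1), such a graph has slope $O(\Delta D)$, where $\Delta$ is its maximum degree. So cliques, hypercubes, bounded-degree expanders and cubic three-dimensional grids all have bounded slope. The lower bounds of [3, 4] apply to learners that know the graph, and hence do not measure the cost of discarding it. We know of no earlier bound on this cost for arbitrary learners with $t$ trees.

The closest results on the number of trees concern sparsification. Two random spanning trees approximate all cuts of a bounded-degree graph within a factor $O(\log n)$ [9]. For a constant-factor approximation on general graphs, $O(\log^2n)$ reweighted trees suffice and $\Omega(\log n)$ are necessary [8, 16]. Our lower bound shares an idea with those of [8, 16]: among many copies of a gadget, some copy is sampled atypically by all the trees. However, a badly approximated cut need not cause mistakes. Theorem 9 shows that prediction can succeed with a number of trees independent of $n$.

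Several tools in our upper bound have precedents.

- Experts that branch after a mistake appear in the work of Auer and Long [1], which builds on [18].
- Weighting minimal cuts exponentially in their size is the Peierls argument of percolation theory. See [5, 10] for recent bounds on the number of such cuts.
- Encoding a concept by a learner's mistakes is familiar from sample compression [7]. Our union bound over short encodings is in the spirit of Kleitman and Winston [15].
- Lemma 12 uses a simple case of the stochastic covering property exploited in [20, 16].

## 3 A Lower Bound for All Learners

**Theorem 1.** *Let $\sigma\ge6$ and $t<(\sigma-1)\ln2$. There are $c,N_0>0$, depending only on $\sigma$ and $t$, such that the following holds for all integers $K\ge1$ and $n\ge N_0K$. For every $t$-tree learner there are an unweighted graph $G\in\mathcal G(\sigma,2)$ with at most $n$ nodes and a labeling $y$ with $\Psi(y)=K$ on which the learner makes at least*
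$$cK\ln(n/K)$$
*expected mistakes when the nodes arrive in uniformly random order. When $\sigma=12t$, one can take $c$ to be an absolute constant and $N_0=2^{O(t)}$.*

The construction hides a bridge in a long chain of cliques. A learner that knows the graph sees the bridge, and knows that cutting the chain anywhere else is expensive. A few random spanning trees, however, carry too little information to locate the bridge.

Fix positive integers $d,q,L$ with $q>10d$. A *rope* consists of cliques $Q_0,\dots,Q_L$, each with $q$ nodes indexed modulo $q$. For $j=1,\dots,L$, *link* $j$ joins each node $i$ of $Q_{j-1}$ to nodes $i+1,\dots,i+d$ of $Q_j$. The graph $G_0$ consists of $K$ disjoint ropes and a root $o$, which is joined by a bridge to node $1$ of $Q_0$ in each rope.

To *narrow* link $j$ is to delete all its edges except the one from node $0$ of $Q_{j-1}$ to node $1$ of $Q_j$. For $x\in\{1,\dots,L\}^K$, let $G_x$ be obtained from $G_0$ by narrowing link $x_k$ of rope $k$, for each $k$. Let $y_x$ be $-1$ on the cliques beyond the narrowed links and $+1$ elsewhere. This labeling cuts exactly $K$ edges of $G_x$, all of them bridges, so $\Psi(y_x)=K$.

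We first show that $G_x$ is easy to predict when it is known.

**Lemma 2.** *If $\gamma\ge5$ and $L\le2^{(2d-2)\gamma}$, then every $G_x$ belongs to $\mathcal G(\sigma',2)$, where*
$$\sigma'=\frac{\gamma}{(1-10d/q)(1-5\cdot2^{-\gamma})}.$$

*Proof.* Given $y$, let $\bar y$ agree with $y$ at $o$ and give each clique its majority label. Call a node *deviant* if $y$ and $\bar y$ differ on it. Let $D$ be the number of deviant nodes, and $X$ the number of deviant endpoints of bridges. Let $B$ and $J$ be the numbers of bridges and of full links, respectively, across which $\bar y$ changes sign.

The contributions of a clique $Q$ to $D$ and $X$ satisfy $D_Q\le q/2$ and $X_Q\le\min\{D_Q,2\}$. The number of cut edges inside $Q$ is
$$D_Q(q-D_Q)\ge(q/2-2)(D_Q+X_Q).$$
For $D_Q\le2$ this is immediate. For $2\le D_Q\le q/2$ it follows by concavity, after checking the two endpoints with $X_Q=2$.

Each node meets at most $2d$ link edges, so $y$ cuts at least $dqJ-2dD$ edges of full links. Hence $y$ cuts at least $(q/2-2-2d)(D+X+2dJ)$ edges other than bridges. By (1), each of them has $p_e\ge2/(q+2d)$. Moreover, $y$ cuts at least $B-X$ bridges, each with $p_e=1$. Since $(q-4-4d)/(q+2d)\ge1-10d/q$, we obtain
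$$\Psi(y)\ge(1-10d/q)\,(D+B+2dJ).\tag{2}$$

We now describe a learner. Put $\beta=2^{-\gamma}$. A *pattern* on a rope specifies at which of its two bridges and $L-1$ full links the label changes. Its weight has a factor $\beta$ for each chosen bridge and $\beta^{2d}$ for each chosen full link. The patterns on one rope have total weight
$$\Gamma=(1+\beta)^2(1+\beta^{2d})^{L-1}\le e^{2\beta+\beta^2}.$$

An expert consists of a label for $o$ and a pattern on each *active* rope. Initially no rope is active, and there are two experts of weight one. When the presented node lies in an inactive rope, the learner tentatively activates that rope. It replaces each expert by all its extensions, multiplying weights by the weights of the added patterns. The learner always predicts by weighted majority. If it is correct, it undoes any tentative activation. If it errs, it keeps the activation and multiplies the weights of the erring experts by $\beta$.

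Each mistake multiplies the total weight by at most $\Gamma(1+\beta)/2\le2^{-(1-5\beta)}$. The expert that agrees with $\bar y$ errs only on deviant nodes, so its weight stays at least $\beta^{D+B+2dJ}$. Therefore the number $m$ of mistakes satisfies
$$(1-5\beta)\,m\le1+\gamma(D+B+2dJ).$$
The claim follows from (2) and $1-5\beta\ge27/32$. ∎

Next we bound how much one tree reveals about $x$. Let $\Pr_x$ and $\Pr_0$ be the laws of the random spanning trees of $G_x$ and $G_0$, and put $\Lambda=e^{2d}(dq)^2$.

**Lemma 3.** *For every $x$ and every tree $T$, we have $\Pr_x(T)\le\Lambda^K\Pr_0(T)$.*

*Proof.* Both laws are uniform and $G_x\subseteq G_0$. So it suffices to show that restoring one link multiplies the number of spanning trees by at most $\Lambda$.

Restore its edges one at a time. Suppose $i\ge1$ of them are present and $(u,v)$ is the next. Build a unit flow from $u$ to $v$ that sends $1/i$ through each present edge of the link. For a node $w$ in the clique of $u$, let $\nu_w\le d/i$ be the fraction of these edges that meet $w$, and put $\chi=\mathbf 1_u-\nu$. Inside this clique, send $(\chi_w-\chi_{w'})/q$ from $w$ to $w'$. This gives net outflow $\chi$, as required, and has energy $\|\chi\|^2/q\le(1+d/i)/q$. Treat the clique of $v$ symmetrically. By (F1),
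$$R_{u,v}\le\frac1i+\frac{2(1+d/i)}q\le\frac2q+\frac2i .$$
By (F2), the total factor is at most $\prod_{i=1}^{dq-1}(1+2/q)(1+1/i)^2\le\Lambda$. ∎

**Lemma 4.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Suppose $\Lambda^t\le L^{1-\delta}$ and $L^\delta\ge16$. Choose $x$ and the order of the nodes independently and uniformly. Then, with probability at least $1/2$, any $t$-tree learner makes more than $c_\delta K\ln L$ mistakes on $(G_x,y_x)$.*

*Proof.* Call a step *open* if its label is not implied by the earlier labels and by the fact that the labeling is one of the $y_x$. Consider the $i$-th clique on one side of a narrowed link, counting from that link. It produces at most one open step. It does so only if it is the first of these $i$ cliques to have a node presented, which has probability $1/i$. So the expected number of open steps is at most $2K(1+\ln L)\le4K\ln L$. With probability at least $3/4$, there are at most $s=16K\ln L$ of them.

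Choose $\eta\in(0,1/2)$ with $16\,\mathrm{ent}(\eta)\le\delta/2$, where $\mathrm{ent}$ is the binary entropy in nats. Fix the order and the learner's random bits. For a $t$-tuple $\mathbf T$ of trees, let $X(\mathbf T)$ be the set of $x$ such that $y_x$ has at most $s$ open steps and the learner, given $\mathbf T$, makes at most $\eta s$ mistakes on $y_x$.

By simulating the learner, we can reconstruct $y_x$ from the list of the open steps (first, second, and so on) at which it errs. Hence
$$|X(\mathbf T)|\le\sum_{i\le\eta s}\binom{\lfloor s\rfloor}{i}\le e^{s\,\mathrm{ent}(\eta)}\le L^{\delta K/2}.$$
Applying Lemma 3 to each of the $t$ trees gives
$$\Pr\bigl(x\in X(\mathbf T)\bigr)=L^{-K}\sum_{\mathbf T}\sum_{x\in X(\mathbf T)}\Pr\nolimits_x(\mathbf T)\le L^{-K}\Lambda^{Kt}L^{\delta K/2}\le L^{-\delta K/2}\le\frac14 .$$
The lemma follows with $c_\delta=16\eta$. ∎

*Proof of Theorem 1.* Put $\gamma=\sigma-1$. For $\sigma\ge6$ we have $10\sigma<2^\sigma$, which is equivalent to $\gamma/(1-5\cdot2^{-\gamma})<\sigma$. So there is an integer $C>10$ such that Lemma 2 gives $G_x\in\mathcal G(\sigma,2)$ whenever
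$$q=Cd,\qquad L=\lfloor2^{(2d-2)\gamma}\rfloor .$$
Take the largest $d$ for which $(L+1)q+1\le n/K$. Then $G_x$ has at most $n$ nodes.

Define $\delta>0$ by $t/(\gamma\ln2)=1-2\delta$. For $d\ge2$ we have $L\ge2^{(2d-3)\gamma}$, and so
$$\frac{t\ln\Lambda}{\ln L}\le(1-2\delta)\,\frac{2d+2\ln(Cd^2)}{2d-3}.$$
Hence there is $d_0$, depending only on $C$ and $\delta$, such that the hypotheses of Lemma 4 hold for $d\ge d_0$. After enlarging $d_0$, the maximality of $d$ also gives
$$n/K<(2^{2d\gamma}+1)\,C(d+1)+1\le L^2 .$$
Taking $N_0=(2^{2d_0\gamma}+1)Cd_0+1$ ensures $d\ge d_0$. By Lemma 4, some $x$ then forces at least $(c_\delta/4)K\ln(n/K)$ expected mistakes.

When $\sigma=12t$, use $\gamma=5t$ and $C=20$ instead. Lemma 2 gives slope at most $10t\cdot32/27<12t$, and now $C$, $\delta$ and $d_0$ are absolute constants. ∎

The graphs $G_x$ are unweighted, so they are polynomially connected in the sense of [4]. The proof also allows the learner to know everything about the graph except $x$.

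## 4 The Island Majority Algorithm

We now describe the Island Majority Algorithm (IMA), whose purpose is to show that Theorem 1 is tight. A direct implementation takes exponential time.

IMA has one parameter $\lambda\in(0,1/2]$. Given spanning trees $T_1,\dots,T_t$, it ignores their weights and forms their union $H$, keeping parallel edges. It also fixes a root $o$ independently of the trees. An *island* of $H$ is a nonempty set $S\subseteq V\setminus\{o\}$ such that both $S$ and $V\setminus S$ are connected in $H$. Let $y^S$ be the labeling that is $-1$ exactly on $S$. For each node $u$ and island $S$, define
$$Z(u)=\sum_{\text{islands }S'\ni u}\lambda^{\Phi_H(y^{S'})},\qquad z(S)=\max\{Z(u):u\in S\text{ meets an edge of }T_1\text{ leaving }S\},$$
$$\mu(S)=\frac{\lambda^{\Phi_H(y^S)}}{16\,(1+z(S))^2}.$$

The algorithm maintains a weighted pool of labelings.

1. The pool starts with the two constant labelings, each of weight one.
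2. Each node is predicted by a weighted majority vote of the pool.
3. After a mistake at $v$, every member of the pool that is wrong at $v$ is removed. For each island $S\ni v$, a copy of that member is added, with its labels flipped on $S$ and its weight multiplied by $\mu(S)$.

The normalization by $z(S)$ is the important choice. The union of a few trees may have spurious bottlenecks, near which $Z$ is large. With this normalization, IMA pays only for the values of $Z$ at the boundary of the true labeling.

### 4.1 Analysis of IMA

The first lemma applies to steps 1–3 with any family of sets in place of the islands.

**Lemma 5.** *Let $\mu$ be a positive weighting of a family of nonempty subsets of $V\setminus\{o\}$, with $\sum_{S\ni v}\mu(S)\le1/4$ for every $v$. Suppose $\{v:y_v\ne y_o\}$ is the symmetric difference of members $S_1,\dots,S_s$ of the family. Then, in any order, steps 1–3 make at most*
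$$\frac{\ln2+\sum_i\ln(1/\mu(S_i))}{\ln(8/5)}$$
*mistakes on $y$.*

**Lemma 6.** *The weights used by IMA satisfy $\sum_{S\ni v}\mu(S)\le1/4$ for every $v$.*

Together these give a bound that holds for arbitrary spanning trees.

**Theorem 7.** *For every labeling $y$ and every order, the number $m$ of mistakes of IMA satisfies*
$$m=O\Bigl(1+\Phi_H(y)\ln\frac1\lambda+\sum_{(u,v)\in T_1:\ y_u\ne y_v}\bigl(\ln(1+Z(u))+\ln(1+Z(v))\bigr)\Bigr).$$

## 5 Predicting a Weighted Graph from a Few Trees

It remains to bound $Z(u)$ when the trees are random. This is where the threshold appears.

**Lemma 8.** *Let $G\in\mathcal G(\sigma,a)$, $0<\varepsilon\le1$, $t\ge1+(1+\varepsilon)\sigma\ln2$ and $\lambda=(\varepsilon/40)^2$. Let $T_1$ be any fixed spanning tree, and let $T_2,\dots,T_t$ be independent random spanning trees. Then, for every node $u$,*
$$\mathbb E\,Z(u)\le512\,\varepsilon^{-2}\,3^{\sigma+a}.$$

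The proof uses an optimal learner for $G$, which IMA never sees, as a device for encoding islands. An island around $u$ with $\Psi(y^S)\approx k$ and few boundary edges in $H$ receives a code of about $\sigma k$ bits. The probability that a given code describes such an island is at most about $e^{-(t-1)k}$. The product $2^{\sigma k}e^{-(t-1)k}$ is summable over $k$ exactly when $t-1>\sigma\ln2$.

**Theorem 9.** *Let $0<\varepsilon\le1$ and $t\ge1+(1+\varepsilon)\sigma\ln2$. Run IMA with $\lambda=(\varepsilon/40)^2$ on $t$ independent random spanning trees of any weighted graph $G\in\mathcal G(\sigma,a)$. For every labeling $y$,*
$$\mathbb E\,m=O\Bigl(1+\bigl(t\ln(2/\varepsilon)+a\bigr)\Psi(y)\Bigr),$$
*where the implied constant is absolute.*

For bounded $a$, taking $\varepsilon=1$ shows that $O(\sigma)$ trees recover the bound $\sigma\Psi(y)+a$ up to an absolute constant factor.

We can also fix $t$ and let the graph vary. Let $\sigma(G)$ be the least $\sigma\ge1$ with $G\in\mathcal G(\sigma,2)$. Let $\rho(n,t)$ be the infimum of the numbers $\rho$ for which some $t$-tree learner guarantees
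$$\mathbb E\,m\le\rho\,\bigl(\sigma(G)\Psi(y)+2\bigr)$$
on all labeled weighted graphs with at most $n$ nodes. The learner is not told $\sigma(G)$.

**Corollary 10.** *For all $n\ge2$ and $t\ge1$, we have $\rho(n,t)=\Theta\bigl(1+(\ln n)/t\bigr)$.*

## 6 The Limits of Majority Voting

A *WTA committee* is any finite collection of runs of WTA, combined by majority vote. Each member has its own spanning tree and depth-first visit. These may be chosen in any way, deterministic or random, before the labels are seen. This covers every kind of spanning tree tested in [4]. On an unweighted graph, a member lists the nodes in order of first visit, and predicts the label of the nearest revealed node in that list.

**Theorem 11.** *There are absolute constants $c,N_0>0$ such that, for all integers $K\ge1$ and $n\ge N_0K$, some unweighted graph $G\in\mathcal G(6,2)$ with at most $n$ nodes has the following property. For every WTA committee, there are a labeling with $\Psi(y)=K$ and an order on which the committee makes at least $cK\ln(n/K)$ expected mistakes.*

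On the same graph, Theorem 9 with $\varepsilon=1/5$ gives $O(K)$ expected mistakes from six random spanning trees.

## 7 Conclusions and Open Questions

On graphs of slope $\sigma$, the logarithmic factor in the analysis of [4] can be removed with slightly more than $\sigma\ln2$ random spanning trees, and cannot be reduced with slightly fewer. Removing it requires something other than a vote among runs of WTA.

Three questions remain. The first is whether the guarantee of Theorem 9 can be attained at a cost comparable to that of WTA. The second concerns the values $(\sigma-1)\ln2\le t\le\sigma\ln2+1$. Our upper bound spends one tree on guiding the encoding, and we do not know whether this is necessary. The third is whether the term $a\Psi(y)$ in Theorem 9 can be replaced by $a$. This would matter for graphs made of many weakly connected clusters.

## Appendix A

This appendix proves the statements of Sections 4–6 in order.

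*Proof of Lemma 5.* At a mistake, members holding a fraction $f\ge1/2$ of the weight are replaced by members holding at most $f/4$. So the total weight is multiplied by at most $1-3f/4\le5/8$.

For $I\subseteq\{1,\dots,s\}$, let $y_I$ be obtained from the constant labeling $y_o$ by flipping each $S_i$ with $i\in I$. We claim that the pool always contains some $y_I$ with weight $\prod_{i\in I}\mu(S_i)$. This holds initially with $I=\emptyset$. If $y_I$ is removed after a mistake at $v$, then it differs from $y$ at $v$. So $v\in S_i$ for some $i\notin I$, and $y_{I\cup\{i\}}$ enters the pool with the required weight.

Since $\mu\le1$, after $m$ mistakes we have $2(5/8)^m\ge\prod_{i=1}^s\mu(S_i)$. ∎

*Proof of Lemma 6.* Fix $v$ and $\zeta>0$. Let $u$ be the first node with $Z(u)<\zeta$ on the path of $T_1$ from $v$ to $o$. It exists because $Z(o)=0$.

Let $S\ni v$ be an island with $z(S)<\zeta$. The node from which the path first leaves $S$ has $Z$-value less than $\zeta$. So $u$ comes no later than this node, and $u\in S$. Therefore
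$$\sum_{S\ni v:\ z(S)<\zeta}\lambda^{\Phi_H(y^S)}\le Z(u)<\zeta .$$
Grouping the islands according to $2^i\le1+z(S)<2^{i+1}$ gives
$$\sum_{S\ni v}\mu(S)\le\sum_{i\ge0}\frac{2^{i+1}}{16\cdot4^i}=\frac14 .\qquad∎$$

*Proof of Theorem 7.* Every cut of a connected multigraph is a disjoint union of minimal nonempty cuts, and these are exactly the boundaries of islands. So the edges of $H$ cut by $y$ are partitioned into the boundaries of islands $S_1,\dots,S_s$. The symmetric difference of the $S_i$ avoids $o$ and has the same boundary as $\{v:y_v\ne y_o\}$. Since $H$ is connected, the two sets are equal.

We have $\sum_i\Phi_H(y^{S_i})=\Phi_H(y)$ and $s\le\Phi_H(y)$. Each $z(S_i)$ is attained at an endpoint of an edge of $T_1$ in the boundary of $S_i$. These edges are distinct and are cut by $y$. Now apply Lemmas 5 and 6. ∎

For Lemma 8 we need a lower tail bound that remains valid when edges are examined adaptively. A *probe* of a pair $(i,e)$ reveals whether $e\in T_i$. The probe has *mass* $p_e$, and is a *hit* if $e\in T_i$.

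**Lemma 12.** *Suppose a deterministic procedure adaptively probes distinct pairs in independent random spanning trees of $G$. Let $U$ be the total mass probed and $N$ the number of hits. For all $\alpha\in(0,1)$ and $\xi,b\ge0$,*
$$\Pr(U\ge\xi,\ N\le b)\le e^{-(1-\alpha)\xi}\,(e/\alpha)^b .$$

*Proof.* Track, for every pair $(i,f)$, the conditional probability that $f\in T_i$ given the probes so far. It starts at $p_f$. A probe in $T_i$ does not affect the other trees. By (F3), a miss does not decrease the probability of any other edge of $T_i$, and a hit does not increase it. The probabilities in one tree always sum to $|V|-1$. So a hit decreases those of the other edges by at most one in total.

Let $q_s$ be the conditional probability that the $s$-th probe is a hit. Since no pair is probed twice, the above gives $\sum_sq_s\ge U-N$.

Because $1-(1-\alpha)q_s\le e^{-(1-\alpha)q_s}$, the running value of $\alpha^N\exp\bigl((1-\alpha)\sum_sq_s\bigr)$ is a nonnegative supermartingale starting at one. On the event in question, its final value is at least $\alpha^be^{(1-\alpha)(\xi-b)}$. Markov's inequality finishes the proof. ∎

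*Proof of Lemma 8.* Assume $u\ne o$, since $Z(o)=0$. Fix an orientation of the edges of $G$. Also fix an order on $\{1,\dots,t\}\times E$ in which the pairs with first coordinate $1$ come first.

*The decoder.* Let $k\ge1$ be an integer, and let $\hat y_P$ be given by (F4) for $\mathcal C_k$. Let $\omega$ be a word over the alphabet $\{-1,+1\}^2$. A letter is *equal* if its two entries agree, and *unequal* otherwise. The procedure $\mathrm{Decode}(k,\omega)$ works as follows.

1. Start with the partial labeling $P=\{o\mapsto+1,\ u\mapsto-1\}$.
2. While there is an unprobed pair $(i,e)$ such that $\hat y_P$ cuts $e$, probe the first such pair. If the probe is a hit, read the next letter of $\omega$ and add it to $P$ as the labels of the endpoints of $e$.
3. Output $\hat y_P$.

The procedure aborts if it runs out of letters, or if $P$ ceases to be consistent with a member of $\mathcal C_k$.

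*Encoding an island.* Let $S\ni u$ be an island of $H$. Put $k=\lceil\Psi(y^S)\rceil$ and $b=\Phi_H(y^S)$. Run the procedure, supplying at each hit the true labels under $y^S$, and let $\omega(S)$ be the resulting word. This run has four properties.

(a) *The output is $y^S$.* At termination, every edge of $H$ cut by $\hat y_P$ has been hit. Its endpoints are thus labeled by $P$, so it is also cut by $y^S$. Since $S$ and $V\setminus S$ are connected in $H$, the labeling $\hat y_P$ is constant on each of them. It is correct at $u$ and $o$, so it equals $y^S$.

(b) *The word has exactly $b$ unequal letters, and the mass probed in $T_2,\dots,T_t$ is at least $(t-1)(k-1)$.* Indeed, by (a), every pair $(i,e)$ with $e$ cut by $y^S$ has been probed.

(c) *The word has at most $\sigma k+a$ equal letters.* Each equal letter contradicts the current $\hat y_P$, so (F4) applies.

(d) *There are at most $b$ hits in $T_2,\dots,T_t$.* Put $b_1=\Phi_{T_1}(y^S)$. Exactly $b-b_1$ of these hits give unequal letters. Consider one that gives an equal letter. Pairs of $T_1$ have priority, so at that moment every edge of $T_1$ cut by $\hat y_P$ has been hit, and is therefore cut by $y^S$. Deleting from $T_1$ the edges cut by $y^S$ leaves $b_1+1$ components, and both $\hat y_P$ and $y^S$ are constant on each.

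Now $\hat y_P$ is wrong at an endpoint of the probed edge, hence on the whole component of that endpoint. This component therefore has no node labeled by $P$ before the step, and has one afterwards. The component of $o$ has a labeled node from the start. So there are at most $b_1$ hits of this kind, which proves (d).

*Counting.* Let $\Omega_{k,b}$ be the set of words with $b$ unequal letters and at most $\sigma k+a$ equal letters. Put $\alpha=\varepsilon/8$. Using $1-e^{-\alpha}\ge\alpha/2$, we get
$$|\Omega_{k,b}|=\sum_{f\le\sigma k+a}\binom{b+f}{b}2^{b+f}\le2^b(2e^\alpha)^{\sigma k+a}\sum_{f\ge0}\binom{b+f}{b}e^{-\alpha f}\le(2e^\alpha)^{\sigma k+a}\Bigl(\frac4\alpha\Bigr)^{b+1}.$$

By (a), distinct islands with the same $k$ have distinct words. By (b)–(d), the number of islands containing $u$ with parameters $(k,b)$ is therefore at most the number of $\omega\in\Omega_{k,b}$ for which $\mathrm{Decode}(k,\omega)$ probes mass at least $(t-1)(k-1)$ in $T_2,\dots,T_t$ and has at most $b$ hits there.

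For fixed $T_1$, $k$ and $\omega$, the decoder is a procedure of the kind covered by Lemma 12. Thus
$$\mathbb E\,Z(u)\le\sum_{k,b\ge1}\lambda^b\,|\Omega_{k,b}|\,e^{-(1-\alpha)(t-1)(k-1)}\Bigl(\frac e\alpha\Bigr)^b\le\frac4\alpha(2e^\alpha)^{\sigma+a}\sum_{b\ge1}\Bigl(\frac{4e\lambda}{\alpha^2}\Bigr)^b\sum_{k\ge1}e^{-g(k-1)},$$
where $g=(1-\alpha)(t-1)-\sigma(\ln2+\alpha)$. The assumption on $t$ gives
$$g\ge\sigma\bigl((\varepsilon-\alpha-\alpha\varepsilon)\ln2-\alpha\bigr)\ge\sigma\alpha(6\ln2-1)\ge\alpha ,$$
so the sum over $k$ is at most $2/\alpha$. Also $4e\lambda/\alpha^2<1/2$, so the sum over $b$ is at most one. As $2e^\alpha\le3$, we conclude that $\mathbb E\,Z(u)\le8\alpha^{-2}3^{\sigma+a}=512\,\varepsilon^{-2}3^{\sigma+a}$. ∎

*Proof of Theorem 9.* The bound in Theorem 7 does not depend on the order. Condition on $T_1$, which fixes the edges in its last sum. By Lemma 8 and Jensen's inequality, each term of that sum has conditional expectation $O(\sigma+a+\ln(2/\varepsilon))$. Now use $\mathbb E\,\Phi_{T_1}(y)=\Psi(y)$, $\mathbb E\,\Phi_H(y)=t\Psi(y)$ and $\sigma\le t/\ln2$. ∎

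*Proof of Corollary 10.* If $t$ is at most a sufficiently small constant times $\ln n$, apply Theorem 1 with $\sigma=12t$ and $K=1$. It forces $\Omega(\ln n)$ mistakes while $\sigma(G)\Psi(y)+2\le14t$. For larger $t$ we only need $\rho(n,t)=\Omega(1)$. This holds because, on one of the two constant labelings, the first prediction is wrong with probability at least $1/2$.

For the upper bound, root $T_1$ at $o$. Let $A_0$ be the learner of Lemma 5 for the family of descendant sets of the nodes other than $o$, with $\mu\equiv1/(4n)$. It makes $O(1+\Psi(y)\ln n)$ expected mistakes. For $2\le2^j\le t$, let $A_j$ be IMA with $\varepsilon=1$ on the first $2^j$ trees.

Combine these learners by Weighted Majority [18], giving $A_j$ initial weight $2^{-j}$ and halving the weights of erring learners. If $A_j$ makes $m_j$ mistakes, the combination makes $O(m_j+j+1)$, for every $j$ simultaneously.

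Constant labelings are handled by $A_0$, so assume $\Psi(y)\ge1$. Let $j$ be least with $2^j\ge1+2\sigma(G)\ln2$. If $2^j\le t$, Theorem 9 applied to $A_j$ gives $O(\sigma(G)\Psi(y))$ expected mistakes. Otherwise $t=O(\sigma(G))$, and $A_0$ gives $O\bigl(1+\sigma(G)\Psi(y)(\ln n)/t\bigr)$. ∎

*Proof of Theorem 11.* Let $h$ be the largest integer with $200K\cdot100^h\le n$, and take $N_0$ large enough that $h\ge6$. The graph consists of $100K$ *arms*, which share only the root $o$. An arm has hubs $u_0,\dots,u_h=o$ and a *tip* adjacent only to $u_0$. For $j=1,\dots,h$, it also has $100^j$ nodes of *level* $j$, each adjacent only to $u_{j-1}$ and $u_j$. There are at most $n$ nodes in all.

*The slope.* The two hubs and the $w=100^j$ nodes of level $j$ form a block $K_{2,w}$. By symmetry, each edge of this block has $p_e=(w+1)/(2w)\ge1/2$. An island of $G$ is a single tip, a single level node, or a set whose boundary lies in one such block and separates its two hubs. A block gives $2^w$ islands of the last kind, each with $\Psi(y^S)\ge w/2$.

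Set $\mu(S)=16^{-\Psi(y^S)}$. Then $\sum_{S\ni v}\mu(S)\le1/16+\sum_j2^{-100^j}\le1/4$ for every $v$. Decompose $y$ into islands of $G$ as in the proof of Theorem 7. Lemma 5 bounds the mistakes by
$$\frac{\ln2+\Psi(y)\ln16}{\ln(8/5)}\le6\Psi(y)+2 .$$

*The adversary.* Choose a uniformly random sequence of $K$ distinct arms, and call them *selected*. Label their tips $-1$ and all other nodes $+1$, so that $\Psi(y)=K$. Present the selected tips first. Then process the selected arms in turn. In each, run through the positive multiples $j$ of $3$ with $j\le h-3$ in decreasing order, and present an independent uniformly random node $v_j$ of level $j$. Present all remaining nodes last.

Fix one member of the committee, together with its tree and visit. Fix also a position in the sequence of selected arms, occupied by an arm $A$, and one of the levels $j$. We claim that the member is correct at $v_j$ with probability at most $0.05$.

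Root the member's tree at the node where its visit starts. If this node is not $o$, call its arm *exceptional*. The probability that $A$ is exceptional is at most $0.01$. Condition on $A$, and suppose it is not exceptional.

In any nonexceptional arm, and for $i<h$, let $I_i$ consist of $u_i$ and its descendants. This set is an interval of the member's list. Since hubs are cut nodes, $I_i$ contains the tip and levels $1,\dots,i$, and lies in the component of $G-u_{i+1}$ containing $u_i$. Hence
$$100^i\le|I_i|\le2\cdot100^{i+1}.$$
In particular, $v_j$ is within list distance $\ell=2\cdot100^{j+1}$ of the tip of $A$, whose label $-1$ has been revealed. So the member can be correct at $v_j$ only if a previously revealed positive node lies in the window of radius $2\ell$ around this tip. There are two sources of such nodes.

- *The arm $A$.* The probability that some $v_i$ with $i\ge j+3$ lies in the window is at most $\sum_{i\ge j+3}4\ell/100^i<0.01$.
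- *Other arms.* The revealed positive nodes of a nonexceptional arm lie in its interval $I_{h-1}$. These intervals are disjoint and longer than the window, so at most two of them meet it. Counting the exceptional arm, at most three other arms can contribute. Each is selected with probability at most $(K-1)/(100K-1)\le0.01$.

This proves the claim. The expected fraction of correct members at $v_j$ is thus at most $0.05$. By Markov's inequality, the vote is correct with probability at most $0.1$. The committee therefore makes at least $0.9K(\lfloor h/3\rfloor-1)=\Omega(K\ln(n/K))$ expected mistakes. By averaging, some fixed labeling and order force at least as many. ∎

## References

[1] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning* 36, 1999.

[2] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

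[3] N. Cesa-Bianchi, C. Gentile and F. Vitale. Fast and optimal prediction on a labeled tree. *COLT*, 2009.

[4] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. arXiv:1212.5637, 2012.

[5] P. Easo, F. Severo and V. Tassion. Counting minimal cutsets and $p_c<1$. Preprint, 2024.

[6] J. Fakcharoenphol and B. Kijsirikul. Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv:0809.2075, 2008.

[7] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* 21, 1995.

[8] W. S. Fung, R. Hariharan, N. J. A. Harvey and D. Panigrahi. A general framework for graph sparsification. *STOC*, 2011.

[9] N. Goyal, L. Rademacher and S. Vempala. Expanders via random spanning trees. *SODA*, 2009.

[10] I. Hartarsky, F. Severo and A. Teixeira. Weighted isoperimetry implies percolation. arXiv:2609.07768, 2026.

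[11] M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. *NIPS*, 2008.

[12] M. Herbster, S. Pasteris and S. Ghosh. Online prediction at the limit of zero temperature. *NIPS*, 2015.

[13] M. Herbster and M. Pontil. Prediction on a graph with a Perceptron. *NIPS*, 2006.

[14] M. Herbster and J. Robinson. Online prediction of switching graph labelings with cluster specialists. arXiv:1806.06439, 2018.

[15] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 1982.

[16] R. Kyng and Z. Song. A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. arXiv:1810.08345, 2018.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[18] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

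[19] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[20] R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combinatorics, Probability and Computing* 23, 2014.

[21] F. Vitale, N. Cesa-Bianchi, C. Gentile and G. Zappella. See the tree through the lines: the Shazoo algorithm. *NIPS*, 2011.
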